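# A short proof of consistency for a nonparametric estimator of quantile density function

Claude

*Autonomous unpublished manuscript*

**Abstract**

Soni, Dewan and Jain (2012) proposed a smooth estimator $q_n$ of the quantile density function $q$ and stated that it is uniformly consistent and asymptotically normal. Both statements are false as printed. We give short proofs of corrected versions for uncensored data, by writing the estimator in terms of sample spacings. Suppose that $q$ is positive and continuous on $(0,1)$ and that the bandwidth satisfies $h\to0$ and $nh/\log n\to\infty$. Then $q_n$ is strongly uniformly consistent on compact subsets of $(0,1)$. It is uniformly consistent on all of $(0,1)$ if and only if $q$ tends to zero at both ends. The proof uses one exponential inequality and no limit theorem for density estimators. The same representation gives asymptotic normality at an interior point at rate $\sqrt{nh}$. The limit has mean zero if $q$ is twice continuously differentiable near the point, $nh\to\infty$ and $nh^5\to0$.

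**Keywords:** *Quantile density function, kernel estimators, spacings, uniform consistency.*

## 1 Introduction

Let $X$ be a real random variable with distribution function $F$, density $f$ and quantile function $Q(u)=\inf\{x:F(x)\ge u\}$. The derivative $q=Q'=1/f(Q)$ is the quantile density function (Parzen (1979)). It governs the variance of sample quantiles and, for lifetimes, determines the hazard quantile function.

Let $X_1,\dots,X_n$ be independent copies of $X$, with empirical distribution function $F_n$ and empirical quantile function $Q_n(t)=X_{(\lceil nt\rceil)}$. As in Soni et al. (2012), the kernel $K$ is

(i) a probability density, symmetric about zero;

(ii) of compact support, with $c$ denoting the least number such that $K=0$ outside $[-c,c]$;

(iii) Lipschitz continuous.

For a bandwidth $h=h(n)$, Jones (1992) studied the estimator

$$q_n^{j1}(t)=\frac1{f_n(Q_n(t))},\qquad f_n(x)=\frac1{nh}\sum_{i=1}^nK\Big(\frac{x-X_i}h\Big).\tag{1.1}$$

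Soni et al. (2012) smoothed it once more:

$$q_n(u)=\frac1h\int_0^1K\Big(\frac{t-u}h\Big)q_n^{j1}(t)\,dt.\tag{1.2}$$

We use the conventions $1/0=\infty$ and $0\cdot\infty=0$, which matter only if $K(0)=0$.

Their main theorem (Theorem 2.2) asserts that $\sup_u|q_n(u)-q(u)|\to0$. Their Theorem 2.3 asserts that $\sqrt n(q_n(u)-q(u))$ is asymptotically normal. Neither can be proved as printed. The first fails for the exponential and uniform distributions, and the second has the wrong normalisation (see Section 3). We determine when the first holds, and correct the second. The assumptions for consistency are as follows.

**(A)** $Q$ is continuously differentiable on $(0,1)$ and $q>0$.

**(B)** $h\to0$ and $nh/\log n\to\infty$.

Soni et al. (2012) assume in their proof that $q$ has bounded higher derivatives, which we do not need. They state no lower bound on $h$, but they use the uniform consistency of $f_n$, for which (B) is the standard condition (Bertrand-Retali (1978), Silverman (1986)). Some lower bound is unavoidable, since $q_n\le nh/K(0)$ whenever $K(0)>0$.

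The shortest earlier argument known to us is theirs, restricted to a compact interval. It passes through the uniform consistency of $f_n$ and of $Q_n$, and most of its work lies in the quoted theorem on $f_n$. Our proof needs no such theorem. It writes $f_n(Q_n(t))$ as an integral of $K$ along rescaled increments of $Q_n$. These increments become linear, and bounded convergence finishes the argument.

The tools are classical. Spacings were used to estimate $q$ by Bloch and Gastwirth (1968), and their representation by exponential variables is reviewed in Pyke (1965). The Lemma below is a form of the uniform law behind nearest neighbour density estimation (Moore and Henrichon (1969), Devroye and Wagner (1977)).

For estimators linear in $Q_n$, Falk (1986) proved asymptotic normality and Cheng (1995) proved uniform consistency on closed subintervals. Franguridi (2022) obtained uniform consistency on $[0,1]$ after a boundary correction. Jacobsen and Neumeyer (2026) describe the boundary bias of (1.1) and propose a local polynomial alternative. Poor behaviour of (1.2) in the tails was already seen in the simulations of Soni et al. (2012). We have not found the criterion in Theorem 2.2(b), or the variance in Theorem 2.3, in earlier work.

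Section 2 contains the theorems and proofs. Section 3 gives examples and compares the results with the printed statements.

## 2 Estimation of quantile density function

The function $Q_n$ takes each value $X_{(i)}$ on an interval of length $1/n$. Hence

$$f_n(x)=\frac1h\int_0^1K\Big(\frac{Q_n(s)-x}h\Big)ds.\tag{2.1}$$

Putting $x=Q_n(t)$ and $s=t+hv$ gives

$$f_n(Q_n(t))=\int_{\{v:\ 0<t+hv\le1\}}K\Big(\frac{Q_n(t+hv)-Q_n(t)}h\Big)dv.\tag{2.2}$$

The variables $U_i=F(X_i)$ are uniform. Let $V_n(t)=U_{(\lceil nt\rceil)}$, with $U_{(0)}=0$, so that $Q_n=Q(V_n)$. Recall that

$$(U_{(i)})_{i\le n}\overset d=(S_i/S_{n+1})_{i\le n},\tag{2.3}$$

where $S_i=Y_1+\dots+Y_i$ and the $Y_i$ are independent standard exponential variables.

The following lemma is the only probabilistic step in the proof of consistency.

**Lemma.** *Under (B), almost surely,*

$$\eta_n=\sup_{0\le s<t\le1}\frac{|V_n(t)-V_n(s)-(t-s)|}{t-s+h}\longrightarrow0.$$

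*Proof.* Fix $0<\delta\le1/4$, and take $n$ so large that $h\le1/2$ and $2/n\le\delta h$. For $|\lambda|\le1/2$ we have $Ee^{\lambda(Y_1-1)}=e^{-\lambda}/(1-\lambda)\le e^{\lambda^2}$. Markov's inequality with $\lambda=\pm\delta$ gives

$$P\big(|S_j-S_i-(j-i)|>\delta(j-i+nh)\big)\le2e^{-\delta^2nh},\qquad0\le i<j\le n+1.$$

With probability at least $1-(n+2)^2e^{-\delta^2nh}$, none of these events occurs. In that case, for all $s<t$,

$$\Big|\frac{S_{\lceil nt\rceil}-S_{\lceil ns\rceil}}n-(t-s)\Big|\le2\delta(t-s+h),\qquad\Big|\frac{S_{n+1}}n-1\Big|\le2\delta.$$

Dividing and using (2.3), we get $P(\eta_n>8\delta)\le(n+2)^2e^{-\delta^2nh}$. This is summable by (B), and the Borel–Cantelli lemma applies. □

We first treat the estimator of Jones (1992).

**Theorem 2.1.** *Under (A) and (B), almost surely $\sup_{t\in J}|q_n^{j1}(t)-q(t)|\to0$ for every compact $J\subset(0,1)$.*

*Proof.* Fix a sample point at which $\eta_n\to0$. Taking $s=0$ in the Lemma shows that $V_n(t)\to t$ uniformly. By compactness and the continuity of $q$, it suffices to show that $f_n(Q_n(t_n))\to1/q(t)$ whenever $t_n\to t\in(0,1)$.

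For each $v$, the mean value theorem gives points $\xi_n\to t$ such that

$$D_n(v):=\frac{Q_n(t_n+hv)-Q_n(t_n)}h=q(\xi_n)\,\frac{V_n(t_n+hv)-V_n(t_n)}h\longrightarrow q(t)v.\tag{2.4}$$

Here we used that the last fraction is within $\eta_n(|v|+1)$ of $v$.

Fix $A>c/q(t)$. Eventually $D_n(-A)<-c$ and $D_n(A)>c$. Since $D_n$ is nondecreasing, $K(D_n(v))$ then vanishes for $|v|>A$. By (2.2) and bounded convergence,

$$f_n(Q_n(t_n))=\int_{-A}^AK(D_n(v))\,dv\longrightarrow\int_{-A}^AK(q(t)v)\,dv=\frac1{q(t)}.\qquad\square$$

We now come to the main theorem.

**Theorem 2.2.** *Assume (A) and (B).*

*(a) Almost surely, $\sup_{u\in J}|q_n(u)-q(u)|\to0$ for every compact $J\subset(0,1)$.*

*(b) If $q(0+)=q(1-)=0$, then $\sup_{0<u<1}|q_n(u)-q(u)|\to0$ almost surely. In every other case, this supremum almost surely has a positive lower limit.*

*Proof.* (a) Let $J'\subset(0,1)$ be a compact neighbourhood of $J$. For large $n$ and $u\in J$, the value $q_n(u)$ is an average of $q_n^{j1}$ over $[u-ch,u+ch]\subset J'$. Therefore

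$$\sup_J|q_n-q|\le\sup_{J'}|q_n^{j1}-q|+\sup_{s,t\in J',\ |s-t|\le ch}|q(s)-q(t)|\longrightarrow0.$$

(b) Replacing $X$ by $-X$ turns $q_n(u)$ and $q(u)$ into $q_n(1-u)$ and $q(1-u)$. In view of (a), it is therefore enough to examine $u\to0$. We keep the sample point fixed. If $q(0+)$ exists and is finite, then (2.4) remains valid for $t_n\to0$, with limit $q(0+)v$, provided $t_n>0$ and $t_n+hv>0$.

*Case 1: $q(0+)=0$.* Let $0<t_n\to0$. Choose $y>0$ with $K(y)>0$, and put $x_n=Q_n(t_n)+hy$ and $s_n=F_n(x_n)\ge t_n$. For each $s\in(0,1)$ we have $Q_n(s)\to Q(s)>Q(0+)=\lim x_n$, so $s_n\to0$. For $v>0$ and large $n$,

$$Q_n(s_n)\le x_n<Q_n(s_n+hv).$$

By (2.4), applied at $s_n$, the outer terms differ by $o(h)$. Hence $(Q_n(s_n+hv)-Q_n(t_n))/h\to y$. Substituting $s=s_n+hv$ in (2.1) and using Fatou's lemma, we get

$$\liminf f_n(Q_n(t_n))\ge\int_0^\infty K(y)\,dv=\infty.$$

Thus $q_n^{j1}(t_n)\to0$ for every such sequence. Consequently, if $u_n\to0$, then

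$$q_n(u_n)\le\max_{0<t\le u_n+ch}q_n^{j1}(t)\longrightarrow0=\lim q(u_n).$$

Together with (a) and compactness, this proves the first assertion.

*Case 2: $q(0+)=\theta\in(0,\infty)$.* Let $G(x)=\int_{-\infty}^xK$. Take $t_n=hb$ with $b>0$. The range of integration in (2.2) now starts at $-b$, and the proof of Theorem 2.1 gives

$$f_n(Q_n(hb))\longrightarrow\int_{-b}^\infty K(\theta v)\,dv=\frac{G(\theta b)}\theta.$$

By Fatou's lemma,

$$\liminf q_n(ch)\ge\theta\int_{-c}^c\frac{K(a)}{G(\theta(c+a))}\,da>\theta=\lim q(ch).$$

The strict inequality holds because $G\le1$, $G(x)<1$ for $x<c$, and $K$ has positive mass in every neighbourhood of $-c$.

*Case 3: $q$ has no finite limit at $0$.* The estimator has the form $q_n(u)=\sum_iw_i(u)/f_n(X_{(i)})$, with weights $w_i\ge0$ continuous on $[0,1]$. So $q_n$ either is infinite somewhere in $(0,1)$ or has a finite limit at $0$. For every $n$, the supremum is therefore infinite if $q$ is unbounded near $0$. Otherwise it is at least half the oscillation of $q$ at $0$, which is positive. □

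Asymptotic normality follows by differentiating the same representation. We use two standard results, with $\Rightarrow$ denoting weak convergence.

* *Donsker's theorem* (Billingsley (1968)). As $N\to\infty$, the process $N^{-1/2}\sum_{i\le Nb}(Y_i-1)$, $0\le b\le A$, converges weakly to standard Brownian motion in the uniform norm.
* *The extended continuous mapping theorem* (van der Vaart (1998), Theorem 18.11). Let $Z_n\Rightarrow Z$ in a metric space, with $Z$ taking values in a subset $C$, and let $\Gamma$ be continuous on $C$. Suppose that $\Gamma_n(z_n)\to\Gamma(z)$ whenever $z_n\to z\in C$, also along subsequences. Then $\Gamma_n(Z_n)\Rightarrow\Gamma(Z)$.

**Theorem 2.3.** *Assume (A), $h\to0$ and $nh\to\infty$. Let $q$ be Lipschitz near $u\in(0,1)$. Write $\theta=q(u)$, $\bar f_n(x)=Ef_n(x)$ and*

$$m_n=\int\frac{K(a)\,da}{\bar f_n(Q(u+ha))},\qquad L(b)=\theta\int K(a)K(\theta(b-a))\,da,\qquad\tau^2=\theta^2\int L^2.$$

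*Then $m_n\to q(u)$ and*

$$\sqrt{nh}\,(q_n(u)-m_n)\Rightarrow N(0,\tau^2).$$

*If $q$ is twice continuously differentiable near $u$, then*

$$m_n=q(u)+\frac{h^2}2\big[q''(u)-\theta^2f''(Q(u))\big]\int a^2K(a)\,da+o(h^2).\tag{2.5}$$

*If in addition $nh^5\to0$, then $\sqrt{nh}\,(q_n(u)-q(u))\Rightarrow N(0,\tau^2)$.*

*Proof.* Put $\varepsilon=(nh)^{-1/2}$ and fix $A>c+c/\theta$. For $|b|\le A$, define

$$D_n(b)=\frac{Q_n(u+hb)-Q_n(u)}h,\qquad d_n(b)=\frac{Q(u+hb)-Q(u)}h,\qquad Z_n=\frac{D_n-d_n}\varepsilon.$$

Note that $d_n'\to\theta$ uniformly.

*Step 1: the increments.* Let $B$ be a two-sided standard Brownian motion, and put $e(t)=V_n(t)-t$. By Donsker's theorem, applied separately on each side of $b=0$,

$$\varepsilon\big(S_{\lceil n(u+hb)\rceil}-S_{\lceil nu\rceil}-nhb\big)\Rightarrow B(b)$$

in the uniform norm on $[-A,A]$. Also $n/S_{n+1}=1+O_P(n^{-1/2})=1+o_P(\varepsilon)$. Hence (2.3) gives

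$$\frac{e(u+hb)-e(u)}{h\varepsilon}\Rightarrow B(b),\qquad e(u)=O_P(n^{-1/2}).$$

With $t=u+hb$, we have

$$h\varepsilon Z_n(b)=\big[Q(t+e(t))-Q(t+e(u))\big]+\int_u^t\big[q(s+e(u))-q(s)\big]ds.$$

Uniformly in $b$, the first term is $(\theta+o_P(1))(e(t)-e(u))$. The second is $O_P(hn^{-1/2})=o_P(h\varepsilon)$, since $q$ is Lipschitz. Thus $Z_n\Rightarrow\theta B$.

*Step 2: the estimator as a fixed functional.* For a bounded Borel function $D$ on $[-A,A]$, set

$$\Psi(D,a)=\int_{-A}^AK(D(b)-D(a))\,db,\qquad\Phi(D)=\int_{-c}^c\frac{K(a)}{\Psi(D,a)}\,da.$$

By Step 1, with probability tending to one, $D_n(A)-D_n(c)>c$ and $D_n(-A)-D_n(-c)<-c$. On this event, (2.1) and the monotonicity of $Q_n$ give $q_n(u)=\Phi(D_n)$. The function $\bar f_n$ is given by (2.1) with $Q$ in place of $Q_n$, so in the same way $m_n=\Phi(d_n)$ for large $n$.

If $D(b)$ tends uniformly to $\theta b$, then $\Psi(D,a)\to1/\theta$ uniformly in $|a|\le c$. In particular $m_n\to\theta$.

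*Step 3: differentiation.* Let $z_n\to z$ uniformly, with $z$ continuous. Fix $|a|\le c$ and substitute $y=d_n(b)-d_n(a)$. The inverse map $b_n(y)$ tends to $a+y/\theta$, and the limiting range of $y$ contains $[-c,c]$. Since $K$ is Lipschitz, it is differentiable almost everywhere. By bounded convergence,

$$\begin{aligned}\frac{\Psi(d_n+\varepsilon z_n,a)-\Psi(d_n,a)}\varepsilon&=\int\frac{K\big(y+\varepsilon[z_n(b_n(y))-z_n(a)]\big)-K(y)}{\varepsilon\,d_n'(b_n(y))}\,dy\\&\longrightarrow\frac1\theta\int K'(y)\,z(a+y/\theta)\,dy.\end{aligned}$$

The term in $z(a)$ drops out because $\int K'=0$. The left side is bounded uniformly in $a$ and in large $n$, and both values of $\Psi$ tend uniformly to $1/\theta$. A second use of bounded convergence gives

$$\frac{\Phi(d_n+\varepsilon z_n)-\Phi(d_n)}\varepsilon\longrightarrow-\theta\iint K(a)K'(y)\,z(a+y/\theta)\,dy\,da=-\int_{-A}^AL'(b)z(b)\,db.$$

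Apply the extended continuous mapping theorem to these difference quotients, defined as zero where they are not finite. Since $L(\pm A)=0$, we obtain

$$\frac{q_n(u)-m_n}\varepsilon\Rightarrow-\theta\int_{-A}^AL'(b)B(b)\,db=\theta\int_{-A}^AL\,dB\sim N(0,\tau^2).$$

*Step 4: the bias.* If $q$ is twice continuously differentiable near $u$, then so is $f=1/q(F)$ near $Q(u)$. Put $\mu_2=\int a^2K(a)\,da$. Taylor's formula and the symmetry of $K$ give $\bar f_n=f+\frac12h^2\mu_2f''+o(h^2)$, uniformly near $Q(u)$. Hence, uniformly for $t$ near $u$,

$$\frac1{\bar f_n(Q(t))}=q(t)-\tfrac12h^2\mu_2\,q(t)^2f''(Q(t))+o(h^2).$$

Averaging over $t=u+ha$ against $K(a)$ proves (2.5), and the last assertion follows. □

## 3 Examples of Quantile Density Functions

The following distributions satisfy (A). Under (B), Theorem 2.2(a) therefore applies to all of them, but their behaviour on the whole interval differs.

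(i) For Exp(1), $q(u)=1/(1-u)$. For the Generalised Lambda distribution used by Soni et al. (2012), $q(u)=[u^{-9/8}+(1-u)^{-9/8}]/8$. Both functions are unbounded. By Case 3, $\sup_{0<u<1}|q_n-q|=\infty$ for every sample and every bandwidth.

(ii) For Uniform(0,1), $q\equiv1$. By Case 2, $\liminf q_n(ch)>1$ almost surely, so smoothness and boundedness of $q$ do not rescue the printed statement. More generally, it fails for every bounded density satisfying (A), since then $q\ge1/\sup f$.

(iii) For Beta(1/2,1/2), $q(u)=(\pi/2)\sin\pi u$ vanishes at both ends. Here $q_n$ is strongly uniformly consistent on all of $(0,1)$.

We next compare Theorem 2.3, under its assumptions, with the printed version. The latter uses the scaling $\sqrt n$ and the variance

$$\sigma^2(u)=\frac n{h^2}E\Big(\int_0^1F_n(Q_n(t))\,dK^*(u,t)\Big)^2,\qquad K^*(u,t)=K\Big(\frac{t-u}h\Big)q(t).$$

Almost surely $F_n(Q_n(t))=\lceil nt\rceil/n$, which is within $1/n$ of $t$. The total variation of $K^*(u,\cdot)$ stays bounded. Integration by parts therefore shows that the integral equals $-hq(u)(1+o(1))$, so that $\sigma^2(u)\sim nq(u)^2$. By Theorem 2.3,

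$$\frac{\sqrt n\,(q_n(u)-q(u))}{\sigma(u)}\longrightarrow0\quad\text{in probability},$$

and the limit is not standard normal. Nor can a fixed variance replace $\sigma^2(u)$, because Theorem 2.3 shows that $\sqrt n\,(q_n(u)-q(u))$ is not tight.

## 4 Conclusions

Identity (2.2) reduces the consistency of the estimator of Soni et al. (2012) to a law of large numbers for spacings. Under (A) and (B), their uniform consistency statement holds on every compact subinterval, and it holds on $(0,1)$ exactly when $q$ vanishes at both ends. Under the assumptions of Theorem 2.3, the same identity gives a normal limit at rate $\sqrt{nh}$ with an explicit variance. Their theorems are stated for the uncensored estimator (1.2), and we have not treated the censored version.
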